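\documentclass[twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{\hat e_1}

\title{Stabilization at fold points of slow-fast systems:\\ a short proof under corrected hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the controller of Jard\'on-Kojakhmetov, Scherpen and del Puerto-Flores for a fold point of a slow-fast system with one fast variable and any number of fully actuated slow variables. We prove that it is globally stabilizing for small values of the timescale parameter, provided that: 1) the input matrix is constant, or is inverted exactly by the controller, and 2) the drift is bounded, or more generally obeys an explicit growth condition, and its value at the fold is independent of the parameter. The proof consists of one change of variables and one linear estimate. Without restrictions on the input matrix and on the growth of the drift, the global statement is false, even for a linear drift. For arbitrary smooth data, with drift at the fold again independent of the parameter, we prove local exponential stability whenever the fold is a closed-loop equilibrium.
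\end{abstract}

\section{Introduction}

Models of electric circuits, neurons and chemical reactions often involve variables that evolve at very different rates. When the equilibria of the fast dynamics are hyperbolic, such a model splits into a slow and a fast subsystem \cite{Fenichel}, and a controller can be assembled from controllers for the two parts \cite{KKO}. At a fold point hyperbolicity is lost and this splitting is unavailable. The usual tool there is geometric desingularization, or blow up \cite{DR,KS}.

Blow up was applied to planar control problems in \cite{MTNS,ACC}. Jard\'on-Kojakhmetov, Scherpen and del Puerto-Flores \cite{JSP} then treated any number of slow variables. Their main result \cite[Theorem 15]{JSP} asserts that an explicit feedback, acting on the slow variables only, makes a fold point globally asymptotically stable. Their argument has four stages: a blow up, a backstepping design for the limit system, a regular perturbation argument, and a blow down through converse Lyapunov functions. The subsequent papers \cite{JS17,JS18} address local stabilization and the enlargement of the region of attraction. We know of no other proof of the global assertion.

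Our contribution is a direct proof that uses none of the theory behind these stages. If the velocity of the fast variable is taken as a coordinate, the closed loop becomes a stable linear system plus a single error term, and it only remains to bound that term.

The statement itself needs a correction. \emph{Read literally, for all smooth drifts $f$ and invertible input matrices $B$, Theorem 15 of \cite{JSP} is false}, so it cannot be proved in that form. The remark that follows it in \cite{JSP} asks for the nonconstant terms of $f$ to be bounded, but a condition on $B$ is needed as well. Under the standing assumptions of \cite{JSP} we obtain the following.
\begin{itemize}
\item If $B$ is constant and $f$ is bounded, or grows no faster than in Assumption \textbf{A3} below, the full global conclusion holds, with the same controller, in every dimension and for all positive gains. A variable $B$ is allowed if the controller inverts it exactly (Theorem~\ref{thm:global}).
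\item For arbitrary $f$ and $B$, the fold is locally exponentially stable as soon as it is an equilibrium (Theorem~\ref{thm:local}).
\item No exponent in \textbf{A3} can be raised, and the condition on $B$ cannot be dropped (Section~\ref{sec:examples}).
\end{itemize}
Both theorems concern sufficiently small values of the timescale parameter.

The ingredients are classical. The powers of the small parameter in our coordinates are those of the rescaling chart in \cite{KS,JSP}. Taking the derivative of an output as a coordinate is the basic step of feedback linearization \cite{Isidori}, and a footnote in \cite{JSP} already observes that the limit closed loop is linear in backstepping coordinates. Dominating a term of linear growth by high gain is also a known idea, see for example \cite{Tsinias}. What we add is the global bound on the error term for positive values of the parameter, together with the limits of its validity.

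Section~\ref{sec:prelim} recalls a stability lemma, and Section~\ref{sec:setting} describes the system and the controller. The change of variables is made in Section~\ref{sec:normal} and the theorems are proved in Section~\ref{sec:stability}. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\textbf{Abbreviations:} We write SFCS for slow-fast control system and GAS for globally asymptotically stable.

\noindent\textbf{Notation:} The symbol $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\I$ is an identity matrix, and $\e=(1,0,\ldots,0)\in\R^n$, where $n\geq1$ is the number of slow variables. A matrix is Hurwitz if all its eigenvalues have negative real part.

The only stability result we need is a textbook one \cite[Section 9.1]{Khalil}. We include its proof.

\begin{lem}\label{lem}
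For each Hurwitz matrix $M$ there are $\mu>0$ and $m\geq1$ with the following property. Let $R\in(0,\infty]$, and let $p$ be locally Lipschitz with $|p(w)|\leq\mu|w|$ for $|w|<R$. Then each solution of $dw/ds=Mw+p(w)$ with $|w(0)|<R/m$ exists for all $s\geq0$ and satisfies
\begin{equation}\label{eq:decay}
|w(s)|\leq m\,e^{-\mu s}|w(0)|.
\end{equation}
\end{lem}

\begin{proof}
The matrix $P=2\int_0^\infty e^{M^Ts}e^{Ms}\,ds$ is positive definite and $M^TP+PM=-2\I$. Put $V=w^TPw$, $\mu=1/(2|P|)$ and $m=(|P|\,|P^{-1}|)^{1/2}$. While $|w|<R$,
\[
\frac{dV}{ds}=-2|w|^2+2w^TPp(w)\leq-|w|^2\leq-2\mu V,
\]
which gives \eqref{eq:decay}. Hence the solution never leaves the closed ball of radius $m|w(0)|<R$.
\end{proof}

\section{Setting of the problem}\label{sec:setting}

As in \cite{JSP}, we study the SFCS
\begin{equation}\label{eq:sys}
\begin{split}
x'&=\ve\bigl(f(x,z,\ve)+B(x,z,\ve)u\bigr),\\
z'&=-(z^2+x_1),
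\end{split}
\end{equation}
where $x,u\in\R^n$, $z\in\R$, $0<\ve\leq1$, and the prime is the derivative in the fast time $\tau$. The critical manifold $\{z^2+x_1=0\}$ has a fold at the origin. The functions $f$ and $B$ need only be locally Lipschitz on $\R^{n+1}\times[0,1]$. Set $A=f(0,0,0)$ and $B_0=B(0,0,0)$. The standing assumptions of \cite{JSP} give the following.
\begin{itemize}
\item[\textbf{A1.}] $B(x,z,\ve)$ is an invertible $n\times n$ matrix.
\item[\textbf{A2.}] $f(0,0,\ve)=A$ for all $\ve$.
\end{itemize}

Fix any gains $c_0,c_1,\gamma>0$, and write $c=c_0+c_1$ and $k=c_0c_1+\gamma$. The requirement $c_0\ll c_1$ of \cite{JSP} will not be used. The controller of \cite[Theorem 15]{JSP} is
\begin{equation}\label{eq:u}
B_0u=v,
\end{equation}
where
\begin{equation}\label{eq:v}
\begin{split}
v&=-A-c_1\ve^{-2/3}x+\bigl(k\ve^{-1/3}z+\beta\bigr)\e,\\
\beta&=\ve^{-2/3}\bigl((2\ve^{-1/3}z-c_0)(z^2+x_1)-c_1z^2\bigr).
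\end{split}
\end{equation}

For the global result we restrict the growth of $f$.
\begin{itemize}
\item[\textbf{A3.}] There is $K>0$ such that, for all $(x,z,\ve)$,
\[
|f|\leq K\Bigl(1+|z|+|x_1|^{1/2}+\sum_{j=2}^n|x_j|\Bigr).
\]
\end{itemize}

\begin{rem}
In \cite{JSP} the drift is split as $f=A+L+F$, with linear part $L=L_1x+L_2z$, and Remark 16 there asks that $L$ and $F$ be bounded. If they are bounded as functions, \textbf{A3} holds. It also holds for bounded $F$ and any $L$ with $L_1\e=0$. If instead one allows every linear $L$, the global assertion fails, see Example~\ref{ex:drift}.
\end{rem}

\section{Normal form of the folded slow-fast control system}\label{sec:normal}

Let $\rho=\ve^{1/3}$ and $s=\rho\tau$. Define $w=(\zeta,\eta)\in\R\times\R^n$ by
\begin{equation}\label{eq:w}
\zeta=\frac{z}{\rho},\qquad \eta=\frac{x+z^2\e}{\rho^2}.
\end{equation}
For each $\ve>0$ this is a diffeomorphism of $\R^{n+1}$ that fixes the origin. Its inverse is $z=\rho\zeta$, $x=\rho^2(\eta-\zeta^2\e)$. Since $\rho\leq1$, the number $r=\rho|w|$ satisfies
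\begin{equation}\label{eq:size}
|z|\leq r,\quad |x|\leq r+r^2,\quad |x_j|\leq r\ \ (j\geq2).
\end{equation}

\begin{prop}\label{prop}
For any feedback $u$, system \eqref{eq:sys} is equivalent to
\begin{equation}\label{eq:normal}
\frac{dw}{ds}=Mw+(0,d),\qquad d=f-A+Bu-v,
\end{equation}
where $M$ is the Hurwitz matrix
\[
M=\begin{bmatrix}0&-1&0\\ k&-c&0\\ 0&0&-c_1\I_{n-1}\end{bmatrix}.
\]
\end{prop}

\begin{proof}
Differentiating \eqref{eq:w} gives
\begin{equation}\label{eq:open}
\frac{d\zeta}{ds}=-\eta_1,\qquad \frac{d\eta}{ds}=f+Bu-2\zeta\eta_1\e,
\end{equation}
while \eqref{eq:v} reads
\begin{equation}\label{eq:vw}
A+v=-c_1\eta+(k\zeta-c_0\eta_1+2\zeta\eta_1)\e.
\end{equation}
Substitute $f+Bu=(A+v)+d$ in \eqref{eq:open}. The quadratic terms cancel and \eqref{eq:normal} follows. The upper block of $M$ has trace $-c<0$ and determinant $k>0$, so $M$ is Hurwitz.
\end{proof}

In particular, the fast variable is a damped oscillator forced by the error term: $\zeta_{ss}+c\zeta_s+k\zeta=-d_1$. From now on, $\mu$ and $m$ are the constants of Lemma~\ref{lem} for this matrix $M$. They do not depend on $\ve$.

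\section{Stabilization via the normal form}\label{sec:stability}

\subsection{Global stabilization}

\begin{thm}\label{thm:global}
Consider the SFCS \eqref{eq:sys} under \textbf{A1}--\textbf{A3}. Suppose that $B$ is constant and $u$ is given by \eqref{eq:u}, or more generally that $B(x,z,\ve)u=v$. Then the origin is GAS for all sufficiently small $\ve>0$. Moreover, every solution satisfies \eqref{eq:decay} in the coordinates \eqref{eq:w}.
\end{thm}

\begin{proof}
Here $d=f-A$. Let $\ell$ be a Lipschitz constant of $f$ on $\{|(x,z)|\leq3\}\times[0,1]$.

If $r\leq1$, then $|(x,z)|\leq3r$ by \eqref{eq:size}, so \textbf{A2} gives $|d|\leq3\ell r$. If $r\geq1$, then $|x_1|^{1/2}\leq2r$ by \eqref{eq:size}, so \textbf{A3} gives $|d|\leq|f|+|A|\leq(n+4)Kr$. With $C=\max\{3\ell,(n+4)K\}$ we therefore have
\begin{equation}\label{eq:key}
|d|\leq C\rho|w|\qquad\text{for all }w\in\R^{n+1}.
\end{equation}
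For $\ve\leq\min\{1,(\mu/C)^3\}$, Lemma~\ref{lem} applies to \eqref{eq:normal} with $R=\infty$. Since \eqref{eq:w} is a diffeomorphism of $\R^{n+1}$ fixing the origin, the origin of \eqref{eq:sys} is GAS.
\end{proof}

This completes the proof of the main result. The remainder of the paper examines what happens without its hypotheses.

\begin{rem}
If the whole model is known, one may replace $B_0$ by $B$ and $A$ by $f$ in \eqref{eq:u}--\eqref{eq:v}. Then $d=0$, and the origin is GAS for every $\ve\in(0,1]$ under \textbf{A1} alone. This is exact feedback linearization. The interest of \eqref{eq:u} is that it uses only $A$ and $B_0$.
\end{rem}

\subsection{Arbitrary drift and input matrix}

Since $v=-A$ at the origin, under \textbf{A2} the controller \eqref{eq:u} makes the origin an equilibrium if and only if
\begin{equation}\label{eq:equil}
B(0,0,\ve)B_0^{-1}A=A.
\end{equation}
This holds if $A=0$ or if $B(0,0,\ve)$ is independent of $\ve$. It does not follow from \textbf{A1}--\textbf{A2}, as the scalar case $f=1$, $B=1+\ve$ shows.

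\begin{thm}\label{thm:local}
Consider \eqref{eq:sys} with the controller \eqref{eq:u}. Assume \textbf{A1}, \textbf{A2}, and \eqref{eq:equil} for all small $\ve$. There is $\delta>0$ such that, for all sufficiently small $\ve>0$, every solution with $|w(0)|<\delta\ve^{-1/6}$ satisfies \eqref{eq:decay}. In particular, the origin is locally exponentially stable.
\end{thm}

\begin{proof}
Write
\[
d=(f-BB_0^{-1}A)+(B-B_0)B_0^{-1}(A+v),
\]
and let $r\leq1$. The first bracket vanishes at $(0,0,\ve)$, so it is $O(r)$ by \eqref{eq:size}. Likewise $B-B_0=O(r+\ve)$, and $A+v=O(|w|+|w|^2)$ by \eqref{eq:vw}. All constants are independent of $\ve$. Thus, for some $C_1$,
\[
|d|\leq C_1\rho(1+|w|)^2|w|\qquad\text{when }r\leq1.
\]
Choose $\delta_0\in(0,1]$ with $4C_1\delta_0^2\leq\mu$. Let $\rho\leq\delta_0^2$ and $R=\delta_0\rho^{-1/2}\geq1$. For $|w|<R$ we have $r\leq1$ and $\rho(1+|w|)^2\leq4\delta_0^2$, hence $|d|\leq\mu|w|$. Lemma~\ref{lem} gives the result with $\delta=\delta_0/m$.
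\end{proof}

\section{Examples: Obstructions to global stabilization}\label{sec:examples}

All the systems below are smooth, satisfy \textbf{A1}, \textbf{A2} and \eqref{eq:equil}, and have $A=0$ and $B_0=\I$. They use the controller \eqref{eq:u} with arbitrary positive gains. Each extends to larger $n$ by appending decoupled states $x_j'=\ve u_j$.

\begin{exmp}[Growth of the drift]\label{ex:drift}
Let $n=1$ and $B=1$. By \eqref{eq:normal}, the closed-loop equilibria are the solutions of
\begin{equation}\label{eq:roots}
x=-z^2,\qquad kz/\rho+f(-z^2,z,\ve)=0.
\end{equation}
For the linear drift $f=x$ there is a second equilibrium
\[
(x,z)=\bigl(-k^2\ve^{-2/3},\,k\ve^{-1/3}\bigr).
\]
Thus the origin is not GAS for any $\ve>0$.

In fact no exponent in \textbf{A3} can be raised. Put $h_q(y)=(1+y^2)^{q/2}-1$. Take $f=-h_q(x)$ with $q>1/2$, or $f=-h_q(z)$ with $q>1$. The left side of the second equation in \eqref{eq:roots} is positive for small $z>0$ and negative for large $z$, so it has a positive root. Finally, take $n=2$, $B=\I$ and $f=(0,h_q(x_2))$ with $q>1$. A positive root of $c_1x_2=\rho^2h_q(x_2)$ gives a second equilibrium with $x_1=z=0$.
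\end{exmp}

\begin{exmp}[Variable input matrix]\label{ex:B}
Let $n=1$, $f=0$ and $B=(1-\frac12\tanh z)^{-1}$, so that $2/3<B<2$. With $y=-\eta$, equations \eqref{eq:open}--\eqref{eq:vw} become
\[
\frac{d\zeta}{ds}=y,\qquad
\frac{dy}{ds}=B\,\bigl(\zeta y\tanh(\rho\zeta)-k\zeta-cy\bigr).
\]
Put $a=\sqrt{2(k+c)/\rho}$, and let $\ve$ be so small that $\rho a\leq1$. On the quadrant $Q=\{\zeta\geq a,\ y\geq a\}$ we have $\tanh(\rho\zeta)>\rho a/2=(k+c)/a$. Consequently
\[
\zeta y\tanh(\rho\zeta)>k\zeta\,\frac{y}{a}+cy\,\frac{\zeta}{a}\geq k\zeta+cy .
\]
Both coordinates increase in $Q$, so the solution starting at $(a,a)$ stays in $Q$ for as long as it exists. The origin is therefore not GAS, although $f$, $B$ and $B^{-1}$ are bounded. This initial point has $|w|=2\sqrt{k+c}\,\ve^{-1/6}$, so the exponent $1/6$ in Theorem~\ref{thm:local} cannot be improved in general.
\end{exmp}

\begin{rem}
These examples locate the gap in \cite{JSP}. The proof of Proposition 14 there passes from $\rho=0$ to $\rho>0$ by regular perturbation, which gives control on compact sets only. The obstructions above leave every compact set of the $w$-space as $\rho\to0$. In our proof, the uniform bound \eqref{eq:key} excludes them.
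\end{rem}

\section{Conclusions}\label{sec:conclusions}

The controller of \cite{JSP} turns a folded SFCS into a stable linear system with one error term. Under \textbf{A1}--\textbf{A3} and with a constant input matrix, that term is at most $C\ve^{1/3}|w|$ on the whole state space, and global asymptotic stability follows for small $\ve$. Without the conditions on growth and on the input matrix, global stability can fail, while local stability persists whenever the fold is an equilibrium.

Two questions are left untreated. One is which sign conditions on the drift can replace \textbf{A3}. The other is whether an equally short global argument exists for the more degenerate singularities studied in \cite{JS17}.

\end{document}
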